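\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\allowdisplaybreaks[4]

\begin{document}
\title{Federated Learning with Traffic Polylogarithmic in the Condition Number by Relaying Clustered Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL), $N$ clients train a model of dimension $d$ by exchanging messages with a parameter server (PS). Cui, Su, Zhou and Pan proved that clustering these messages in both directions preserves an $O(1/T)$ convergence rate on smooth, strongly convex losses. The resulting traffic bound is proportional to $1/\epsilon$ for accuracy $\epsilon$. To our knowledge, the best bounds now available for such losses are $\tO(d(N+\sqrt{N\kappa}))$, where $\kappa$ is the condition number, and $\tO(Nd^2)$. We design the Relayed Clustered Updates (RCU) algorithm, in which the clients report how important their updates are and the PS relays just one of the updates. We prove that: 1) RCU reaches accuracy $\epsilon$ with $\tO(d(N+d))$ uploaded and broadcast bits in expectation, for arbitrarily heterogeneous data, stochastic gradients, and full or partial participation; 2) the second factor $d$ can be replaced by an effective dimension; 3) the traffic is optimal up to logarithmic factors when the number of clients is at least the effective dimension. The bound $\tO(d(N+d))$ extends to nonsmooth convex losses. The saving is paid for with local computation.
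\end{abstract}

\section{Introduction}
Federated Learning (FL) keeps training data on the clients and moves model information instead \cite{fedavg}. With many clients, the volume of this information is often the main cost of training.

Cui, Su, Zhou and Pan \cite{mucsc} reduce this volume with the MUCSC algorithm, which rounds every coordinate of an update to one of a few centroids. Their main result is that FedAvg with MUCSC on both links converges at the rate $O(1/T)$. Each message becomes short, but the guarantee asks for a number of messages proportional to $1/\epsilon$.

Two other families of methods have traffic polylogarithmic in $1/\epsilon$. Accelerated compressed methods send $\tO(d(N+\sqrt{N\kappa}))$ numbers \cite{adiana,he-unbiased}, which is costly for ill-conditioned losses. Cutting-plane methods depend on $\kappa$ only logarithmically. However, they collect a gradient from every client for each of $\tO(d)$ cuts, and so send $\tO(Nd^2)$ bits \cite{tl,vww,ghadiri}. Here $\tO$ hides polylogarithmic factors in $N$, $d$, $\kappa$ and the relative accuracy.

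We show that one client's vector per cut is enough. All parties maintain a common probability density for the location of the optimum. Each client subtracts a reference gradient from its current gradient and measures the remainder under this density. If the remainders are small, one sampled remainder estimates their sum well enough. If they are large, convexity of the individual losses shows that the density is too wide, and the same sample can be used to narrow it. Thus progress is made even when the clients' gradients almost cancel.

Our contributions are the following.
\begin{itemize}
\item We propose the Relayed Clustered Updates (RCU) algorithm. Under the assumptions of \cite{mucsc}, without its gradient bound, RCU needs $\tO(d(N+d_e))$ bits. The effective dimension $d_e$ can always be taken to be $\max\{1,d\ln\kappa\}$.
\item We prove the same traffic bound under the client sampling scheme of \cite{mucsc}.
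\item We show that this is optimal up to logarithmic factors if $d_e\le N$ or $d\le N$. In that range, minimizing any such loss costs about as many bits as averaging one vector per client.
\item For sums of nonsmooth convex functions, we reduce the traffic from $\tO(Nd^2)$ to $\tO(Nd+d^2)$.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:prelim} fixes the model. Sec.~\ref{sec:alg} describes RCU. Sec.~\ref{sec:analysis} states the results and their limits, and Sec.~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
\subsection{Compressed Federated Learning}
The analysis in \cite{mucsc} extends the FedAvg analysis of \cite{li} to stochastic rounding, which is also the basis of QSGD \cite{qsgd}. DIANA \cite{diana} obtains linear convergence by compressing differences from reference gradients. Its accelerated version ADIANA \cite{adiana}, as analyzed in \cite{he-unbiased}, sends $\tO(d(N+\sqrt{N\kappa}))$ numbers in total. The lower bound in \cite{he-unbiased} concerns linear-spanning algorithms with worst-case compressors and unrestricted dimension, so it does not conflict with our result.

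For bidirectional compression, 2Direction \cite{twodir} and BiCoLoR \cite{bicolor} attain $\tO(d\sqrt\kappa)$ per client. With noisy gradients, NEOLITHIC \cite{neolithic} attains the optimal noise term up to logarithms. All these guarantees are polynomial in $\kappa$.

\subsection{Reducing the Dependence on Conditioning}
Tsitsiklis and Luo \cite{tl} introduced the bit complexity of convex optimization and gave a cutting-plane protocol for two parties. Multi-party protocols appear in \cite{vww,ghadiri}, and lower bounds in \cite{ka}. The closest result to ours is due to Ghadiri et al.\ \cite{ghadiri}. They obtain $\tO(Nd+d^2)$ bits for least squares, even with point-to-point links. For general convex summands that depend on all coordinates, their bound in the broadcast (blackboard) model is $\tO(Nd^2)$. Compressed second-order methods \cite{alimisis,fednl} require additional structure, such as Lipschitz Hessians.

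\begin{table}[t]
\centering
\caption{Total traffic for accuracy $\epsilon$, without logarithmic factors}
\label{tab:compare}
\begin{tabular}{|l|c|}
\hline
Method & Traffic\\ \hline
FedAvg with MUCSC \cite{mucsc} & at least $Nd\kappa\tau/(E\mu\epsilon)$, by \eqref{eq:old}\\ \hline
ADIANA \cite{adiana,he-unbiased} & $d(N+\sqrt{N\kappa})$\\ \hline
Cutting planes \cite{tl,vww,ghadiri} & $Nd^2$\\ \hline
Least squares only \cite{ghadiri} & $d(N+d)$\\ \hline
\textbf{RCU} & $d(N+\min\{d,d_e\})$\\ \hline
Lower bound, small $\epsilon$ & $dN$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the guarantees. RCU draws on several known ideas.
\begin{itemize}
\item Phases with reference gradients come from SVRG \cite{svrg}.
\item Sampling clients by reported update norms is due to \cite{ocs}.
\item Importance scores given by averages over a log-concave density are used in \cite{norms} to sparsify sums of norms. Sparsification is combined with iterative refinement in \cite{glm}.
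\item Continuous exponential weights and their analysis by relative entropy are classical \cite{cover,entropic}.
\end{itemize}
The new ingredient is the penalty \eqref{eq:psi} and its analysis in Lemma~\ref{lem:step}. They make the sampling variance pay for itself without any conditioning assumption.

\section{Preliminary}\label{sec:prelim}
Client $i$ has a loss $F_i:\mathbb{R}^d\to\mathbb{R}$ and a public weight $p_i>0$, with $\sum_ip_i=1$. Starting from a public point $w_0$, the goal is to minimize
\begin{equation}
F(w)=\sum_{i=1}^Np_iF_i(w).
\end{equation}
We write $w^*$ for the minimizer, and $F^*$ and $F_i^*$ for the minimum values. Heterogeneity is measured by $\Gamma=F^*-\sum_ip_iF_i^*$.

In one global iteration, each participating client evaluates at most $E$ mini-batches of $B$ sample gradients and may upload a message. The PS may then broadcast a message to all clients. As in \cite{mucsc}, $T$ is $E$ times the number of global iterations.

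The \emph{traffic} $\mathcal{C}$ is the total number of bits in all uploads and broadcasts, with each broadcast counted once. Messages are self-delimiting. The PS determines who speaks next and when to stop, so silence carries no information. Local arithmetic is exact and free, as usual in communication complexity.

Theorems 2 and 4 of \cite{mucsc} state that
\begin{equation}\label{eq:old}
\EE F(w_T)-F^*\le\frac{2\kappa}{\gamma+T}\Big(\frac{\tau}{\mu}+2L\|w_0-w^*\|^2\Big),
\end{equation}
where $\gamma=\max\{8\kappa,E\}$. The constant $\tau$ is $6L\Gamma+8(E-1)^2G^2$ plus terms for noise, sampling and compression, and $G^2$ bounds the second moment of the stochastic gradients. Each participant uploads at least $d$ bits per global iteration.

We measure progress by the residual
\begin{equation}
r(w)=\ip{\nabla F(w)}{w-w^*}\ge F(w)-F^*.
\end{equation}
Table~\ref{tab:notation} lists the main symbols. We write $z_+=\max\{z,0\}$, and $O(\cdot)$ hides only absolute constants.

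\begin{table}[t]
\centering
\caption{Notation List}
\label{tab:notation}
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$\kappa$, $\bar\sigma^2$ & $L/\mu$ and $\sum_ip_i\sigma_i^2$\\ \hline
$d_e$ & effective dimension, see \eqref{eq:de}\\ \hline
$\Delta_0$ & known upper bound on $r(w_0)+\Gamma$\\ \hline
$a$, $\Delta$ & anchor point and accuracy scale of a phase\\ \hline
$c_i$, $c$ & local and global reference gradients\\ \hline
$\pi_t$, $x_t$ & common density at step $t$ and its mean\\ \hline
$v_i$, $m_i$ & clustered update of client $i$ and its importance\\ \hline
$M_t$ & total importance at step $t$\\ \hline
\end{tabular}
\end{table}

\section{RCU Algorithm Design}\label{sec:alg}
Let $C_0\ge1$ be the absolute constant of Lemma~\ref{lem:lc}, and set
\begin{equation}\label{eq:const}
\lambda=\frac1{80},\quad\theta=\frac{\lambda}{288},\quad\eta=\frac{\lambda}{800C_0^2},\quad n=\frac{d_e}{\lambda\eta}.
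\end{equation}
RCU runs in phases. A phase has a public anchor $a$ and a scale $\Delta$, which is halved from one phase to the next. It consists of steps $t=1,2,\dots$, in which all parties maintain the same density $\pi_t$ on $\mathbb{R}^d$. Initially,
\begin{equation}\label{eq:prior}
\pi_1=\mathcal{N}(a,s^2\mathbf{I}),\qquad s^2=\frac{\Delta}{\mu d_e}.
\end{equation}
The density defines a query point and a norm:
\begin{equation}
x_t=\EE_{y\sim\pi_t}y,\qquad |v|_t=\EE_{y\sim\pi_t}|\ip{v}{y-x_t}|.
\end{equation}

\subsection{Uplink Compression}
Let $g_i(x)$ be the mean of
\begin{equation}\label{eq:batch}
b=\max\big\{1,\lceil\bar\sigma^2/(\theta\mu\Delta)\rceil\big\}
\end{equation}
fresh sample gradients of $F_i$ at $x$. The centroids of client $i$ are the integer multiples of $h_i$, and those of the PS are the integer multiples of $h_0$, where
\begin{equation}\label{eq:grid}
h_i=\sqrt{\frac{\theta\mu\Delta}{dNp_i}},\qquad h_0=\sqrt{\frac{\theta\mu\Delta}{d}}.
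\end{equation}
The map $Q_i$ rounds each coordinate to a neighboring centroid. Either nearest rounding or the randomized rule of MUCSC may be used. Since the centroids are public, only cluster IDs are sent. An ID $z\in\mathbb{Z}$ takes $O(\ln(2+|z|))$ bits in an Elias code, as in \cite{qsgd}.

A phase opens with a \emph{refresh}. Every client uploads the increment in the first update below, and the PS then broadcasts the increment in the second:
\begin{equation}\label{eq:refresh}
\begin{split}
c_i&\leftarrow c_i+Q_i\big(g_i(a)-c_i\big),\\
c&\leftarrow c+Q_0\big(\textstyle\sum_ip_ic_i-c\big).
\end{split}
\end{equation}

In step $t$, client $i$ computes, but does not yet send,
\begin{equation}\label{eq:vi}
v_i=Q_i\big(g_i(x_t)-c_i-\mu(x_t-a)\big).
\end{equation}
It uploads only the smallest integer $e_i\ge0$ such that
\begin{equation}\label{eq:mi}
p_i|v_i|_t\le m_i:=2^{e_i}\Delta/N.
\end{equation}
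The PS takes the smallest $M_t\in\{\Delta,2\Delta,4\Delta,\dots\}$ with
\begin{equation}\label{eq:M}
M_t\ge\sum_im_i+|c|_t+\mu|x_t-a|_t.
\end{equation}
It picks $I=i$ with probability $m_i/M_t$, and nobody with the remaining probability. Only client $I$ uploads its vector.

\subsection{Downlink Compression}
The PS broadcasts $\log_2(M_t/\Delta)$, $I$, $e_I$ and the cluster IDs of $v_I$. Put $u_t=p_Iv_I/m_I$, or $u_t=0$ if nobody was picked. All parties can now form the convex penalty
\begin{equation}\label{eq:psi}
\begin{split}
\psi_t(y)={}&\Big\langle u_t+\frac{c+\mu(x_t-a)}{M_t},\,y-x_t\Big\rangle\\
&+\lambda\ip{u_t}{y-x_t}_++\lambda\frac{|\ip{c}{y-a}|}{M_t}
\end{split}
\end{equation}
and set $\pi_{t+1}\propto\pi_te^{-\eta\psi_t}$. The first line of \eqref{eq:psi} is a sampled gradient step. The second line narrows the density: we will show that it is small near $w^*$, while its mean under $\pi_t$ is of constant order when $M_t$ is large. Algorithm~\ref{alg:rcu} gives the whole procedure.

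\begin{algorithm}[t]
\caption{Relayed Clustered Updates (RCU)}\label{alg:rcu}
\KwIn{$w_0$, $\mu$, $\bar\sigma$, $d_e$, $\Delta_0$, number of phases $H$}
$a\leftarrow w_0$; $c,c_1,\dots,c_N\leftarrow0$\;
\For{$k=0,\dots,H-1$}{
Set $\Delta=2^{-k}\Delta_0$, refresh by \eqref{eq:refresh}, and set $\pi_1$ by \eqref{eq:prior}\;
The PS draws $U$ uniformly from $(0,n)$\;
\For{$t=1,2,\dots$}{
Each client computes $v_i$ and uploads $e_i$\;
The PS computes $M_t$, picks $I$, and relays $v_I$\;
All parties set $\pi_{t+1}\propto\pi_te^{-\eta\psi_t}$\;
\If{$\sum_{j\le t}\Delta/M_j\ge U$}{the PS ends the phase (one flag bit per step), and all parties set $a\leftarrow x_t$\;}
}
}
\Return{$\widehat w=a$}
\end{algorithm}

\section{Convergence Rate Analysis}\label{sec:analysis}
\subsection{Assumptions}
\begin{assumption}\label{as:smooth}
Each $F_i$ is $L$-smooth and $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{as:noise}
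Given the past, a fresh sample gradient of $F_i$ at any queried point is unbiased and has variance at most $\sigma_i^2$.
\end{assumption}
These correspond to the first two assumptions of \cite{mucsc}. Its third assumption, the gradient bound $G$, is not needed. Any $\Delta_0\ge L\|w_0-w^*\|^2+\Gamma$ is a valid input.

We call $d_e\ge1$ an \emph{effective dimension} if some symmetric matrix $A\succeq\mu\mathbf{I}$ satisfies
\begin{equation}\label{eq:de}
\begin{gathered}
F(w)-F^*\le\tfrac12(w-w^*)^\top A(w-w^*)\quad\text{for all }w,\\
\ln\det(A/\mu)\le d_e.
\end{gathered}
\end{equation}
This is not an extra assumption: $A=L\mathbf{I}$ gives $d_e=\max\{1,d\ln\kappa\}$, and we never take $d_e$ larger than this. The algorithm uses $d_e$ but not $A$.

\subsection{Analysis of Full Participation Mode}
\begin{theorem}\label{thm:full}
Let Assumptions \ref{as:smooth} and \ref{as:noise} hold, let $0<\epsilon<\Delta_0$, and put $H=\lceil\log_2(\Delta_0/\epsilon)\rceil$. Under full participation, RCU stops almost surely. All parties then hold a model $\widehat w$, and
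\begin{align}
&\EE F(\widehat w)-F^*\le\epsilon,\label{eq:acc}\\
&\EE\,\mathcal{C}=O\Big(H\big[N(d+d_e)\ln(2\kappa)+d\,d_e\ln(2N\kappa)\big]\Big),\label{eq:traffic}\\
&\EE\,T=O\Big(d_e\Big[EH+\frac{\bar\sigma^2}{\mu B\epsilon}\Big]\Big).\label{eq:time}
\end{align}
In particular, $\EE\,\mathcal{C}=O\big(d(N+d)\ln^2(2N\kappa)\,H\big)$ for all such losses.
\end{theorem}
The proof is in Appendix~\ref{app:full}.

\noindent\textbf{Remark:} Up to logarithms, the traffic is smaller than the cutting-plane bound by a factor $\min\{N,d\}$. It is smaller than the accelerated bound when $N+d_e\ll\sqrt{N\kappa}$. For example, if $N=d$ and $\kappa=d^3$, both earlier bounds are $\tO(d^3)$, while ours is $\tO(d^2)$.

The gain is not confined to small $d$. Consider ridge-regularized logistic regression whose feature second-moment matrix has $j$th eigenvalue at most $Lj^{-2}$. Adding $\mu\mathbf{I}$ to that matrix gives a valid $A$, with $\ln\det(A/\mu)\le\sum_j\ln(1+\kappa j^{-2})=O(\sqrt\kappa)$. The traffic is then $\tO(d(N+\sqrt\kappa))$ in every dimension.

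\noindent\textbf{Remark:} By \eqref{eq:time}, the $O(1/T)$ rate is retained, with coefficient $d_e\bar\sigma^2/(\mu B)$ in place of $\kappa\tau/\mu$. If $E\ge2$ and $\bar\sigma\le G$, the new coefficient is of no larger order whenever $d_e\le\kappa$. This covers the whole range $N+d_e\le\sqrt{N\kappa}$.

\subsection{Analysis of Partial Participation Mode}
\begin{assumption}\label{as:partial}
In each global iteration, $K$ clients are drawn publicly and independently, with replacement, from the distribution $(p_1,\dots,p_N)$. Only they evaluate gradients or upload. Every client hears the broadcasts.
\end{assumption}
This is the sampling scheme of \cite{mucsc}. RCU is run unchanged, except that the PS waits until the clients it needs have been drawn.

\begin{theorem}\label{thm:partial}
Let Assumptions \ref{as:smooth}--\ref{as:partial} hold, with $\epsilon$ and $H$ as in Theorem~\ref{thm:full}. Then \eqref{eq:acc} and \eqref{eq:traffic} hold unchanged. Bound \eqref{eq:time} holds after multiplication by
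\[
P=1+\frac{1+\ln N}{K\min_ip_i}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:partial}.

\subsection{Tradeoff between Model Accuracy and Traffic}
Lower bounds of order $Nd\log(1/\epsilon)$ are known in related models \cite{tl,ka}. We record a version for expected traffic with free broadcasts, to which our upper bound can be compared.

\begin{theorem}\label{thm:lower}
Let $p_i=1/N$. Suppose that a protocol satisfies \eqref{eq:acc} for all losses $F_i(w)=\frac\mu2\|w-z_i\|^2$ with $r(w_0)+\Gamma\le\Delta_0$. Then its worst-case expected uplink traffic is at least
\[
\frac{Nd}{2}\log_2\frac{\Delta_0}{\pi eN^2\epsilon}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:rest}.

These losses are admissible for every $\kappa$ and $d_e$. Suppose that $\epsilon\le\Delta_0/(\pi eN^2)^2$ and $d_e\le N\ln(e\kappa)$. The latter always holds if $d\le N$. Then the optimal traffic is $Nd\log(\Delta_0/\epsilon)$ up to a factor $O(\ln^2(2N\kappa))$, and RCU attains it.

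\subsection{Nonsmooth Losses}
Since $\kappa$ enters only through logarithms, smoothing costs little.

\begin{corollary}\label{cor:ns}
Suppose that client $i$ knows a convex $G$-Lipschitz function $f_i$ on $\mathbb{R}^d$, and that $f=\sum_ip_if_i$ has a minimizer of norm at most $R$. For $0<\epsilon\le GR/2$, a point with $\EE f(\widehat w)-\min f\le2\epsilon$ can be found with expected traffic
\[
O\big(d\,(N+d\ln(2N))\ln^3(GR/\epsilon)\big).
\]
\end{corollary}
The proof is in Appendix~\ref{app:rest}.

\subsection{Practical Implementation}
Our results concern communication complexity, and we report no experiments. They have the following limits.
\begin{itemize}
\item RCU integrates log-concave densities exactly, and the constants in \eqref{eq:const} are large. We do not analyze an implementation by approximate sampling.
\item Broadcast matters. If every recipient is charged separately, the downlink costs $\tO(Nd\,d_e)$. The uplink bound is unaffected.
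\item With equal weights, the noise term in \eqref{eq:time} is about $Nd_e$ times that of noise-optimal methods such as \cite{neolithic}. The term vanishes for exact local gradients.
\item We do not prove that the term $d\,d_e$ is necessary. If $d_e\gg N+\sqrt{N\kappa}$, the accelerated bound remains better.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
Relaying one importance-sampled clustered update per step reduces the traffic of strongly convex FL to $\tO(d(N+d_e))$ bits. Conditioning and heterogeneity enter only through logarithms. The bound is nearly optimal once the number of clients reaches the effective dimension. Two questions are left open here: whether the term $d\,d_e$ can be reduced, and whether the same traffic is compatible with an optimal number of gradient evaluations.

\appendices
\section{Proof of Convergence with Full Client Participation}\label{app:full}
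\subsection{Key Lemmas}
We quote two classical facts.

\begin{lemma}[Log-concave densities]\label{lem:lc}
(a) \cite{borell} There is an absolute constant $C_0\ge1$ with the following property. If $\pi$ is a log-concave probability density and $z$ is an affine function with $\EE_\pi|z|\le1$, then $\EE_\pi e^{|z|/C_0}\le2$.

(b) \cite{bl} If $\pi(y)\propto\exp(-\|y-a\|^2/(2s^2)-V(y))$ with $V$ convex, then $\mathrm{Var}_\pi\ip{v}{y}\le s^2\|v\|^2$ for all $v$.
\end{lemma}
Every $\psi_t$ is convex, so both parts apply to $\pi_t$. In particular,
\begin{equation}\label{eq:bl}
|v|_t\le s\|v\|,\qquad\text{where }\mu s^2\le\Delta.
\end{equation}

\begin{lemma}[The residual]\label{lem:res}
For every $x$,
\begin{gather}
\mu\|x-w^*\|^2\le r(x),\label{eq:r1}\\
\textstyle\sum_ip_i\|\nabla F_i(x)-\nabla F_i(w^*)\|^2\le L\,r(x),\label{eq:r2}\\
\nabla F(x)^\top A^{-1}\nabla F(x)\le2r(x).\label{eq:r3}
\end{gather}
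\end{lemma}
\begin{proof}
Since $\nabla F(w^*)=0$, strong monotonicity of $\nabla F$ gives \eqref{eq:r1}, and cocoercivity of each $\nabla F_i$ gives \eqref{eq:r2}. By \eqref{eq:de}, convexity at $x$, and $F(x)\ge F^*$,
\[
\tfrac12z^\top Az\ge F(w^*+z)-F^*\ge\ip{\nabla F(x)}{z}-r(x).
\]
Taking $z=A^{-1}\nabla F(x)$ gives \eqref{eq:r3}.
\end{proof}

Fix a phase, and write $r_a=r(a)$ and $r_t=r(x_t)$. For the analysis, let the steps continue forever, ignoring $U$. Define
\[
D_i(y)=F_i(y)-F_i(a)-\ip{\nabla F_i(a)}{y-a}-\tfrac\mu2\|y-a\|^2.
\]
By strong convexity, $D_i$ is convex and nonnegative. The errors in step $t$ are
\begin{gather*}
\delta_i=v_i-\nabla D_i(x_t),\qquad\delta_0=c-\nabla F(a),\\
\nu_t=\tfrac1\mu\big(\|\delta_0\|^2+\textstyle\sum_{i\ge1}p_i\|\delta_i\|^2\big).
\end{gather*}
Our potential is the relative entropy
\[
\Phi_t=\mathrm{KL}(\rho\,\|\,\pi_t)\ge0,\qquad\rho=\mathcal{N}(w^*,\mu s^2A^{-1}).
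\]
It is finite because each $\psi_t$ grows at most linearly. The covariance of $\rho$ is at most $s^2\mathbf{I}$. The formula for two Gaussians, together with \eqref{eq:r1}, gives
\begin{equation}\label{eq:phi1}
\Phi_1\le\frac12\ln\det\frac A\mu+\frac{\|a-w^*\|^2}{2s^2}\le\frac{d_e}2\Big(1+\frac{r_a}\Delta\Big).
\end{equation}

\begin{lemma}[One step]\label{lem:step}
Let $\EE_I$ denote the average over the choice of $I$ in step $t$, given everything before that choice. Then
\[
\frac{\EE_I\Phi_{t+1}-\Phi_t}{\eta}\le\frac{-r_t/2+4\lambda(r_a+\Delta)+3\nu_t}{M_t}-\frac\lambda{16}.
\]
\end{lemma}

\begin{lemma}[One phase]\label{lem:phase}
Let $\bar t$ be the first $t$ with $\sum_{j\le t}\Delta/M_j\ge n$, and put $Y_t=r_t+r_a+\nu_t+\Delta$. If $\EE r_a\le\Delta$, then the next anchor $a'$ satisfies $\EE r(a')\le\Delta/2$. Moreover,
\begin{equation}\label{eq:phase}
\EE\,\bar t\le640n,\qquad\EE\sum_{t\le\bar t}\frac{Y_t}{M_t}=O(n).
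\end{equation}
\end{lemma}

\subsection{Progress in One Step}
We prove Lemma~\ref{lem:step}. Drop the index $t$ from $x_t$, $u_t$, $M_t$, $\nu_t$, $\psi_t$ and $\pi_t$. The update of the density gives
\begin{equation}\label{eq:kl}
\Phi_{t+1}-\Phi_t=\eta\,\EE_\rho\psi+\ln\EE_\pi e^{-\eta\psi}.
\end{equation}
For every positively homogeneous function $\phi$, the sampling rule gives
\begin{equation}\label{eq:hom}
\EE_I\phi(u)=\frac1M\sum_ip_i\phi(v_i).
\end{equation}

\emph{1) The exponential moment.} Put $\psi^\circ=\psi-\psi(x)$ and
\begin{gather*}
z_1=\ip{u}{y-x},\qquad z_2=\ip{c}{y-x}/M,\\
z_3=\mu\ip{x-a}{y-x}/M.
\end{gather*}
Then $|\psi^\circ|\le2|z_1|+2|z_2|+|z_3|$. By \eqref{eq:mi} and \eqref{eq:M}, $\EE_\pi|z_j|\le1$ for each $j$. Lemma~\ref{lem:lc}(a) and convexity of the exponential give $\EE_\pi e^{|\psi^\circ|/(5C_0)}\le2$.

For $0\le\beta\le1$, comparing power series shows that $e^{-\beta z}\le1-\beta z+\beta^2e^{|z|}$. Apply this with $\beta=5C_0\eta$ and $z=\psi^\circ/(5C_0)$. Take expectations, use $\ln w\le w-1$, and restore the constant $\psi(x)$. Since $50C_0^2\eta=\lambda/16$, we get
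\begin{equation}\label{eq:mgf}
\ln\EE_\pi e^{-\eta\psi}\le-\eta\,\EE_\pi\psi+\eta\lambda/16.
\end{equation}

\emph{2) The penalty under $\pi$.} The linear part of $\psi$ has mean zero under $\pi$, and $\EE_\pi\ip{u}{y-x}_+=|u|_t/2$. Also $\EE_\pi|\ip{c}{y-a}|\ge|c|_t/2$, because $\EE|z-\EE z|\le2\EE|z|$ for any integrable $z$. Hence \eqref{eq:hom} gives
\[
\EE_I\EE_\pi\psi\ge\frac{\lambda S}{2M},\qquad S:=\sum_ip_i|v_i|_t+|c|_t.
\]
Minimality of $e_i$ gives $m_i\le\Delta/N+2p_i|v_i|_t$. Since $\sum_im_i\ge\Delta$, the number $M$ is at most twice the right side of \eqref{eq:M}. Therefore
\begin{equation}\label{eq:Mup}
M\le4S+2\Delta+2\mu|x-a|_t.
\end{equation}
By \eqref{eq:bl} and \eqref{eq:r1},
\[
2\mu|x-a|_t\le2\sqrt\Delta(\sqrt{r_t}+\sqrt{r_a})\le2\Delta+r_t+r_a.
\]
Combining the last three displays,
\begin{equation}\label{eq:underpi}
\EE_I\EE_\pi\psi\ge\frac\lambda8-\frac{\lambda(4\Delta+r_t+r_a)}{8M}.
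\end{equation}

\emph{3) The penalty under $\rho$.} By \eqref{eq:hom}, $M\,\EE_I\EE_\rho\psi=X_1+\lambda(X_2+X_3)$, where
\begin{align*}
X_1&=\big\langle\textstyle\sum_ip_iv_i+c+\mu(x-a),\,w^*-x\big\rangle,\\
X_2&=\textstyle\sum_ip_i\,\EE_\rho\ip{v_i}{y-x}_+,\\
X_3&=\EE_\rho|\ip{c}{y-a}|.
\end{align*}
The first vector in $X_1$ equals $\nabla F(x)+\delta_0+\sum_ip_i\delta_i$. Its error has squared norm at most $2\mu\nu$. By \eqref{eq:r1},
\begin{equation}\label{eq:X1}
X_1\le-r_t+\sqrt{2\nu r_t}\le-\tfrac34r_t+2\nu.
\end{equation}

For $X_2$, convexity and nonnegativity of $D_i$ give
\[
\ip{\nabla D_i(x)}{y-x}_+\le\big(D_i(y)-D_i(x)\big)_+\le D_i(y).
\]
This bound holds for each client separately, so cancellation between clients does not affect it. By \eqref{eq:de}, $F^*\le F(a)$, and $1-1/z\le\ln z$,
\begin{align*}
\sum_ip_i\EE_\rho D_i&\le r_a+\tfrac12\mathrm{tr}\big((A-\mu\mathbf{I})\mu s^2A^{-1}\big)\\
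&\le r_a+\tfrac12\mu s^2d_e=r_a+\tfrac12\Delta.
\end{align*}
For $X_3$, inequality \eqref{eq:r3} gives
\[
\EE_\rho|\ip{\nabla F(a)}{y-a}|\le r_a+\sqrt{2\Delta r_a}\le2r_a+\tfrac12\Delta.
\]
It remains to add the errors. For any vector $\delta$ and point $w$,
\begin{align*}
\EE_\rho|\ip{\delta}{y-w}|&\le\|\delta\|\big(\|w^*-w\|+s\big)\\
&\le\|\delta\|^2/\mu+\tfrac12\big(r(w)+\Delta\big).
\end{align*}
Use this with $(\delta_i,x)$ in $X_2$ and with $(\delta_0,a)$ in $X_3$. The result is
\begin{equation}\label{eq:X23}
X_2+X_3\le\tfrac72r_a+2\Delta+\nu+\tfrac12r_t.
\end{equation}

\emph{4) Combination.} Insert \eqref{eq:mgf} and \eqref{eq:underpi}--\eqref{eq:X23} into \eqref{eq:kl}, and divide by $\eta$. The constant term is $-\lambda/8+\lambda/16=-\lambda/16$. The coefficient of $1/M$ is
\[
-\Big(\frac34-\frac{5\lambda}8\Big)r_t+\lambda\Big(\frac{29}8r_a+\frac52\Delta\Big)+(2+\lambda)\nu.
\]
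This is at most $-r_t/2+4\lambda(r_a+\Delta)+3\nu$. \hfill$\square$

\subsection{Progress in One Phase}
We prove Lemma~\ref{lem:phase}. After the refresh, define
\begin{align*}
\chi&=\tfrac1\mu\textstyle\sum_ip_i\|c_i-\nabla F_i(a)\|^2,\\
\xi_t&=\tfrac1\mu\textstyle\sum_ip_i\|g_i(x_t)-\nabla F_i(x_t)\|^2.
\end{align*}
Let $\EE_t$ denote expectation given the history before step $t$. By \eqref{eq:batch}, $\EE_t\xi_t\le\theta\Delta$. By \eqref{eq:grid}, the weighted sum of the clients' squared rounding errors is at most $\theta\mu\Delta$. The same bound holds for the squared rounding error of the PS. It follows that
\begin{equation}\label{eq:nu}
\EE\chi\le4\theta\Delta,\qquad\nu_t\le3\xi_t+5(\chi+\theta\Delta).
\end{equation}
For the second bound, note that each $\delta_i$ with $i\ge1$ is a sum of a sampling error, a reference error and a rounding error, and that $\|\delta_0\|^2\le2\mu(\chi+\theta\Delta)$.

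Put $W=4\lambda(r_a+\Delta)+15(\chi+\theta\Delta)$. This quantity is fixed after the refresh, and
\[
\EE W\le8\lambda\Delta+75\theta\Delta\le9\lambda\Delta.
\]
Although $M_t$ depends on the noise in step $t$, we always have $\xi_t/M_t\le\xi_t/\Delta$. Since $9\theta=\lambda/32$, Lemma~\ref{lem:step} and \eqref{eq:nu} give
\[
\EE_t\Big[\frac{\Phi_{t+1}}\eta+\frac{r_t}{2M_t}\Big]+\frac\lambda{32}\le\frac{\Phi_t}\eta+\EE_t\frac{W}{M_t}.
\]
The event $\{t\le\bar t\}$ is determined before step $t$, and $\sum_{t\le\bar t}\Delta/M_t\le n+1\le2n$. Sum over $t\le\min\{\bar t,m\}$, drop the final nonnegative potential, and let $m\to\infty$. By \eqref{eq:phi1}, $\EE\Phi_1/\eta\le d_e/\eta=\lambda n$. Monotone convergence yields
\[
\frac12\EE\sum_{t\le\bar t}\frac{r_t}{M_t}+\frac\lambda{32}\EE\,\bar t\le\lambda n+\frac{2n}\Delta\EE W\le20\lambda n.
\]
Thus $\EE\,\bar t\le640n$ and $\EE\sum_{t\le\bar t}r_t/M_t\le n/2$.

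The variable $U$ is independent of the run. Given the run, the actual phase ends at some step $t\le\bar t$, and each such step is the last with probability at most $\Delta/(nM_t)$. Hence
\[
\EE r(a')\le\frac\Delta n\,\EE\sum_{t\le\bar t}\frac{r_t}{M_t}\le\frac\Delta2.
\]
Finally, \eqref{eq:nu} shows that $\EE\sum_{t\le\bar t}Y_t/M_t$ is at most
\[
\frac n2+3\theta\,\EE\,\bar t+\frac{2n}\Delta\EE\big[r_a+\Delta+5(\chi+\theta\Delta)\big]=O(n).
\]
This proves the lemma. \hfill$\square$

\subsection{Convergence and Traffic of the Algorithm}
We now prove Theorem~\ref{thm:full}.

\emph{1) Accuracy.} We have $r(w_0)\le\Delta_0$. By Lemma~\ref{lem:phase} and induction, every phase ends almost surely, and the anchor of phase $k$ satisfies $\EE r_a\le2^{-k}\Delta_0$. After $H$ phases, $\EE F(\widehat w)-F^*\le\EE r(\widehat w)\le\epsilon$.

\emph{2) Traffic of a refresh.} By concavity of the logarithm, a vector $v\in h\mathbb{Z}^d$ is encoded in
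\begin{equation}\label{eq:code}
O\Big(d\ln\Big(2+\frac{\|v\|}{h\sqrt d}\Big)\Big)
\end{equation}
bits. Let $c_i^-$ be the old reference gradients, and put $V=\sum_ip_i\|c_i-c_i^-\|^2$. We claim that $\EE V=O(L\Delta)$.

In the first phase $c_i^-=0$. The claim follows from \eqref{eq:nu} and
\[
\sum_ip_i\|\nabla F_i(w_0)\|^2\le2L\big(F(w_0)-F^*+\Gamma\big)\le2L\Delta_0.
\]
In a later phase, let $a^-$ be the previous anchor. By \eqref{eq:r2},
\[
\sum_ip_i\|\nabla F_i(a)-\nabla F_i(a^-)\|^2\le2L\big(r(a)+r(a^-)\big).
\]
The right side has mean at most $6L\Delta$. Applying \eqref{eq:nu} to both phases proves the claim.

The function $z\mapsto\ln(2+\sqrt z)$ is concave. By \eqref{eq:grid}, \eqref{eq:code} and Jensen's inequality, the $N$ uploads have expected total length
\[
O\Big(Nd\ln\Big(2+\sqrt{\EE V/(\theta\mu\Delta)}\Big)\Big)=O\big(Nd\ln(2\kappa)\big).
\]
The broadcast increment has norm at most $\sqrt V+O(\sqrt{\mu\Delta})$, so its expected length is $O(d\ln(2\kappa))$.

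\emph{3) Traffic of the steps.} Strong convexity gives $\|\nabla D_i(x_t)\|\le2\|\nabla F_i(x_t)-\nabla F_i(a)\|$. With \eqref{eq:r1} and \eqref{eq:r2}, this shows that
\[
\sum_ip_i\|v_i\|^2+\|c\|^2+\mu^2\|x_t-a\|^2=O(LY_t).
\]
Put $q_t=\sqrt{Y_t/(\kappa\Delta)}$. By \eqref{eq:Mup}, \eqref{eq:bl} and \eqref{eq:grid},
\[
\frac{M_t}\Delta=O(\kappa q_t),\qquad\frac{\|v_I\|}{h_I\sqrt d}=O(\sqrt N\kappa q_t).
\]
The first of these gives $q_t=Y_t/(\kappa\Delta q_t)=O(Y_t/M_t)$. Hence $\EE\sum_{t\le\bar t}q_t=O(n)$ by \eqref{eq:phase}.

Since $\frac1N\sum_i2^{e_i}\le M_t/\Delta$, we have $\sum_ie_i\le N\log_2(M_t/\Delta)$. The reports and all other scalars of step $t$ therefore take $O(N(\ln(2\kappa)+q_t))$ bits. By \eqref{eq:code}, uploading and relaying $v_I$ takes $O(d(\ln(2N\kappa)+q_t))$ bits.

The actual phase has at most $\bar t$ steps, and $n=O(d_e)$. So the steps of one phase have expected traffic
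\[
O\big(d_e[N\ln(2\kappa)+d\ln(2N\kappa)]\big).
\]
Adding the refresh and summing over the $H$ phases gives \eqref{eq:traffic}.

\emph{4) Iterations.} A refresh or a step takes at most $\lceil b/(EB)\rceil+1$ global iterations. A phase has $O(d_e)$ steps in expectation. The scales decrease geometrically and the last one exceeds $\epsilon$. Hence the batch sizes \eqref{eq:batch} of the $H$ phases sum to $O(H+\bar\sigma^2/(\mu\epsilon))$. Multiplying the number of global iterations by $E$ gives \eqref{eq:time}. \hfill$\square$

\section{Proof of Convergence with Partial Client Participation}\label{app:partial}
Replace each global iteration of the full participation run by a block of iterations that lasts until every client has been drawn. A client does its work, and sends its message if one is due, the first time it is drawn in the block. The PS broadcasts at the end of the block.

The draws are independent of all other randomness. The messages and the output therefore have the same distribution as before, so \eqref{eq:acc} and \eqref{eq:traffic} still hold.

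Let $p=\min_ip_i$. By the union bound, a block lasts more than $j$ iterations with probability at most $\min\{1,Ne^{-jKp}\}$. Its expected length is at most
\[
1+\int_0^\infty\min\{1,Ne^{-zKp}\}\,dz=P.
\]
The block lengths are independent of the number of blocks. Thus $\EE T$ grows by a factor of at most $P$, which proves Theorem~\ref{thm:partial}. \hfill$\square$

\section{Proofs of the Lower Bound and the Nonsmooth Extension}\label{app:rest}
\subsection{The Lower Bound}
Take $w_0=0$ by translation. Let $z_1,\dots,z_N$ be independent and uniform on $[-\beta,\beta]^d$, where $\beta^2=\Delta_0/(\mu d)$. Then $w^*$ is their mean, and
\[
r(0)+\Gamma\le\frac\mu N\sum_i\|z_i\|^2\le\Delta_0.
\]
By \eqref{eq:acc}, $\EE\|\widehat w-w^*\|^2\le2\epsilon/\mu$.

Fix $i$. Let $\Omega$ consist of all $z_j$ with $j\ne i$ and all random choices of the protocol. Let $\Pi_i$ be the concatenation of the uploads of client $i$. Given $\Omega$, the string $\Pi_i$ determines everything the PS sees, and its possible values form a prefix-free set. Hence its expected length is at least the conditional mutual information $\mathrm{I}(z_i;\Pi_i\mid\Omega)$, measured in bits.

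The estimate $N\widehat w-\sum_{j\ne i}z_j$ of $z_i$ is a function of $(\Pi_i,\Omega)$. Its mean squared error is at most $2N^2\epsilon/\mu$. A Gaussian maximizes differential entropy for a given second moment, so
\begin{align*}
\mathrm{I}(z_i;\Pi_i\mid\Omega)&\ge d\log_2(2\beta)-\frac d2\log_2\frac{4\pi eN^2\epsilon}{\mu d}\\
&=\frac d2\log_2\frac{\Delta_0}{\pi eN^2\epsilon}.
\end{align*}
Summing over $i$ proves Theorem~\ref{thm:lower}. \hfill$\square$

\subsection{Nonsmooth Losses}
Run RCU from $w_0=0$, with exact gradients, on
\[
F_i(w)=\min_z\Big\{f_i(z)+\frac{G^2}{2\epsilon}\|z-w\|^2\Big\}+\frac{\epsilon}{2R^2}\|w\|^2.
\]
The first term is a Moreau envelope. It is convex, $G$-Lipschitz and $(G^2/\epsilon)$-smooth, and it lies between $f_i-\epsilon/2$ and $f_i$. Hence $f\le F+\epsilon/2$ and $F^*\le\min f+\epsilon/2$. Accuracy $\epsilon$ for $F$ therefore gives accuracy $2\epsilon$ for $f$.

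Here $\mu=\epsilon/R^2$ and $\kappa=1+(GR/\epsilon)^2$. Since $\|\nabla F_i(0)\|\le G$, we have $r(0)\le G^2/\mu$ and $\Gamma\le G^2/(2\mu)$. So $\Delta_0=2G^2/\mu$ is valid. Then $H$ and $\ln(2\kappa)$ are $O(\ln(GR/\epsilon))$, and $d_e=O(d\ln(GR/\epsilon))$. Substituting into \eqref{eq:traffic} proves Corollary~\ref{cor:ns}. \hfill$\square$

\end{document}
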